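# Linear interval inequalities with exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rohn and Kreslová proved that if every system in an interval family of linear inequalities is solvable, then all of them have a common solution. We determine how much of this survives when each system may violate $k\ge1$ of its $m$ inequalities. If at most $d\ge 1$ columns are inexact, then some vector satisfies all but $\min\{(d+1)k,\ m-\lfloor m/(k+1)\rfloor\}$ of the inequalities for all data. This bound is attained for $d\ge m$, and it is optimal up to an absolute constant factor for all $m,d,k$. For each fixed $k\ge1$, deciding whether every system is solvable with $k$ exceptions is $\forall\mathbb R$-complete, whereas a common solution with $k$ exceptions can be sought in polynomial time.

## 1 Introduction

Let $A^I=[\underline A,\overline A]$ be an $m\times n$ interval matrix and $b^I=[\underline b,\overline b]$ an interval vector. We consider the interval system

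$$A^Ix\le b^I. \tag{1}$$

A *realization* of (1) is a system $Ax\le b$ with $A\in A^I$, $b\in b^I$. Let $\nu(A,b,x)$ be the number of its inequalities violated by $x$. Two numbers measure how far (1) is from being solvable:

1. the *weak defect* $w=\max_{A,b}\min_x\nu(A,b,x)$, the least $k$ such that every realization becomes solvable after deleting at most $k$ inequalities, which may depend on the realization;

2. the *strong defect* $s=\min_x\max_{A,b}\nu(A,b,x)$, the least number of inequalities whose deletion leaves realizations that have a common solution.

Clearly $w\le s$. Rohn and Kreslová [11] proved that $w=0$ implies $s=0$. They also checked this property by linear programming and, when it fails, constructed an unsolvable realization of a special form. Measured data often contain outliers as well as small errors, so it is natural to ask whether their results extend to small positive $w$.

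We show how far they extend. Theorem 1 bounds $s$ in terms of $w$, $m$ and the number $d$ of inexact columns. Theorem 2 attains the bound with square systems. For instance, every realization of an $m\times m$ system may be solvable with a single exception while $s\ge m/2$. The main result, Theorem 3, shows that the loss does not disappear when the number of inequalities grows and the number of variables stays fixed. Thus for all positive integers $m,n,k$, the largest strong defect $S(m,n,k)$ of an $m\times n$ system with $w\le k$ satisfies

$$\tfrac1{96}\min\{m,nk\}\ \le\ S(m,n,k)\ \le\ \min\{m,(n+1)k\}.$$

Theorem 4 shows that one exception already makes the decision problem as hard as the universal theory of the reals. Earlier work is discussed in the concluding remarks.

## 2 The results

Put $A_c=\frac12(\underline A+\overline A)$ and $\Delta=\frac12(\overline A-\underline A)$. A column is *inexact* if the corresponding column of $\Delta$ is nonzero. We write $e$ for the vector of ones, $e_j$ for the unit vectors and $\sigma(x)$ for the sum of the entries of $x$. The vectors $|x|$, $x^+$, $x^-$ are defined componentwise.

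A vector $x$ satisfies the $i$-th inequality for all data if and only if

$$(A_cx+\Delta|x|)_i\le\underline b_i. \tag{2}$$

We then say that $x$ satisfies it *strongly*. The rows vary independently, so $s$ is the minimum over $x$ of the number of indices $i$ for which (2) fails. By the Proposition in [11], some vector satisfies all the inequalities strongly if and only if the system

$$\overline Ax_1-\underline Ax_2\le\underline b,\qquad x_1\ge0,\quad x_2\ge0 \tag{3}$$

is solvable.

**Theorem 1** *A system (1) with at most $d$ inexact columns satisfies*

$$s\le(d+1)w\qquad\text{and}\qquad s\le m-\Big\lfloor\frac m{w+1}\Big\rfloor .$$

*Proof.* Let $Z$ be the set of all $z\in[-1,1]^n$ that vanish outside the inexact columns. It is a cube of dimension at most $d$, and $A_z=A_c+\Delta\,\mathrm{diag}(z)\in A^I$ for $z\in Z$.

Fix $\varepsilon>0$. For each $z\in Z$ choose a vector $x^z$ violating at most $w$ inequalities of $A_zx\le\underline b$. For all $z'$ in some open neighbourhood $O_z$ of $z$, this vector violates at most $w$ inequalities of $A_{z'}x\le\underline b+\varepsilon e$.

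By compactness, $Z$ has a triangulation such that, for each vertex, all simplices containing the vertex lie in a single $O_z$. Assign the corresponding $x^z$ to that vertex and extend affinely over the simplices. We obtain a continuous map $x:Z\to\mathbb R^n$. Each $x(z)$ is a convex combination of at most $d+1$ vectors, each of which violates at most $w$ inequalities of $A_zx\le\underline b+\varepsilon e$. Hence $x(z)$ violates at most $(d+1)w$ of them.

By Brouwer's theorem, the map sending $z$ to the point of $Z$ nearest to $z+x(z)$ has a fixed point $z$. For each inexact column $j$ we then have $z_j=1$ if $x_j(z)>0$, and $z_j=-1$ if $x_j(z)<0$. Therefore $A_zx(z)=A_cx(z)+\Delta|x(z)|$. So $x(z)$ satisfies (2), with $\underline b_i+\varepsilon$ in place of $\underline b_i$, outside a set of at most $(d+1)w$ rows.

The same exceptional set occurs for arbitrarily small $\varepsilon$. Delete these rows. The right-hand sides for which the remaining system (3) is solvable form a finitely generated cone, which is closed. We may therefore let $\varepsilon\to0$, and the first bound follows.

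For the second bound, take $w+1$ disjoint sets of $\lfloor m/(w+1)\rfloor$ rows each. Suppose that none of them can be satisfied strongly. By the theorem of Rohn and Kreslová, which is also the case $w=0$ of the first bound, each set has an unsolvable realization. Combining these gives a realization of (1) in which every $x$ violates at least $w+1$ inequalities, a contradiction. ∎

The second bound cannot be improved, even if all the intervals in the matrix have the same length.

**Theorem 2** *Let $m\ge1$, $k\ge0$ and $t=\lfloor m/(k+1)\rfloor$. The $m\times m$ interval system*

$$(D-I)x\le-e,\qquad D_{ij}\in\Big[0,\frac1{t+1}\Big]\quad(i,j=1,\dots,m),$$

*has $w\le k$ and $s=m-t$.*

*Proof.* A vector $x$ satisfies row $i$ strongly if and only if $x_i\ge1+\sigma(x^+)/(t+1)$. Summing $t+1$ such inequalities would give $\sigma(x^+)\ge t+1+\sigma(x^+)$. Hence $s\ge m-t$.

Now fix $D$, and consider the digraph with an arc $i\to j$ whenever $D_{ij}>0$. Call a strongly connected component *large* if it has at least $t+1$ vertices. Since $m<(k+1)(t+1)$, there are at most $k$ large components. Delete one inequality from each of them.

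Suppose that the remaining system is unsolvable. By the Farkas lemma there is a nonzero $y\ge0$ that vanishes at the deleted indices and satisfies

$$y_j=\sum_i y_iD_{ij}\qquad(j=1,\dots,m).$$

No arc leaves the support of $y$, so the support is a union of components. Among these choose a component $C$ that is not entered by an arc from any of the others. Then

$$y_j=\sum_{i\in C}y_iD_{ij}\le\frac1{t+1}\sum_{i\in C}y_i\qquad(j\in C).$$

Summing over $j\in C$ shows that $C$ is large. But then $y$ vanishes at an index in $C$, a contradiction. Thus $w\le k$, and Theorem 1 gives $s\le m-t$. ∎

This example needs as many variables as inequalities. Our main result holds for all sizes.

**Theorem 3** *For all positive integers $m,n,k$ there is an $m\times n$ system (1) with rational data such that*

$$w\le k\qquad\text{and}\qquad s\ge\tfrac1{96}\min\{m,nk\}.$$

The idea is to fix a number of test points proportional to $n$ and to construct interval inequalities with two properties. Any realization of one of them cuts off at most one test point, which keeps $w$ small. On the other hand, no vector satisfies most of them strongly. The difficulty is that each absolute value in (2) uses up a variable, so all the inequalities must share $O(n)$ absolute values. The following statement provides this.

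**Proposition.** *Let $N=2^h$, $h\ge0$, and let $R\ge18N$ be an integer. There exist an integer $M\times N$ matrix $F$ with $M<11N$ and functions*

$$g_i(p)=a_i^Tp+c_i^T|Fp|\qquad(i=1,\dots,R), \tag{4}$$

*with integer vectors $a_i$ and $c_i\ge0$, such that:*

(a) *if $|\theta|\le c_i$, then the linear function $a_i^Tp+\theta^TFp$ is positive at no more than one of $e_1,\dots,e_N$;*

(b) *for each nonzero $p\ge0$, at least $R/4$ of the numbers $g_i(p)$ are positive.*

*Proof.* We construct a family of functions satisfying (a), and then select $R$ members of it at random.

*Construction.* Put $L_t=(t+1)^2$. For $t=0,\dots,h$ we define a function $g_o$ on $\mathbb R^{2^t}$ for each word $o=(o_1,\dots,o_t)$ with $o_r\in\{1,\dots,L_r\}$. For the empty word let $g_o(p)=p$.

Suppose that the words of length $t-1$ have been treated. Their functions are continuous and positively homogeneous, so there is an integer $\Gamma_t\ge1$ with

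$$|g_o(u)|\le\Gamma_t\,\sigma(u)$$

for all these words and all $u\ge0$. Put

$$K_t=4\cdot8^{t-1}\Gamma_t,\qquad \lambda_{t,l}=K_t^{2l}\quad(l=1,\dots,L_t).$$

For $u,v\in\mathbb R^{2^{t-1}}$ define

$$g_{(o,l)}(u,v)=\lambda_{t,l}\,g_o(u)+g_o(v)-2\Gamma_t\min\{\lambda_{t,l}\,\sigma(u),\,\sigma(v)\}. \tag{5}$$

Since $-2\min\{\alpha,\beta\}=|\alpha-\beta|-\alpha-\beta$, all the functions of level $t$ have the form (4) with one common matrix. Its rows are the linear forms of level $t-1$ applied to $u$, the same forms applied to $v$, and the $L_t$ forms $\lambda_{t,l}\sigma(u)-\sigma(v)$. At level $h$ the number of rows is

$$M=N\sum_{t=1}^h\frac{(t+1)^2}{2^t}<11N.$$

*Property (a).* Call the linear functions appearing in (a) the *linearizations* of the given function. They are bounded above by that function. We use induction on $t$, the case $t=0$ being trivial. Write $\lambda=\lambda_{t,l}$. Every linearization of (5) has the form

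$$\lambda\ell'(u)+\ell''(v)-\Gamma_t(1-\eta)\lambda\sigma(u)-\Gamma_t(1+\eta)\sigma(v),$$

where $|\eta|\le1$ and $\ell',\ell''$ are linearizations of $g_o$.

Let $\eta\le0$. The value at $(e_j,0)$ is at most $\lambda(g_o(e_j)-\Gamma_t)\le0$. The value at $(0,e_j)$ is at most $\ell''(e_j)$, which is positive for at most one $j$. If $\eta\ge0$, the same argument applies with the two halves interchanged. So every $g_o$ satisfies (a).

*Words that give a positive value.* Repeated halving of the $N$ coordinates defines a complete binary tree. A node of height $t\ge1$ corresponds to a block $(u,v)$ of $2^t$ coordinates, and its first and second child correspond to $u$ and $v$.

A *labelling* assigns a number in $\{1,\dots,L_t\}$ to each node of height $t\ge1$. Given a labelling, a word $o$ of length $h$ defines a walk from the root. At a node of height $t$ with label $l$, the walk goes to the first child if $o_t>l$, goes to the second child if $o_t<l$, and stops if $o_t=l$. We say that $o$ *passes* if the walk reaches a leaf.

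Given $p\ge0$, label each node $(u,v)$ of height $t$ by the least $l\in\{1,\dots,L_t\}$ such that $\sigma(v)\le K_t^{2l+1}\sigma(u)$, or by $l=L_t$ if there is none. Then, for $j\in\{1,\dots,L_t\}$,

$$\lambda_{t,j}\,\sigma(u)\ge K_t\,\sigma(v)\ \ \text{ if }j>l,\qquad \sigma(v)\ge K_t\lambda_{t,j}\,\sigma(u)\ \ \text{ if }j<l. \tag{6}$$

We claim that for this labelling

$$g_o(p)\ge8^{-h}\sigma(p)\quad\text{whenever $o$ passes.} \tag{7}$$

We prove the corresponding bound at each node of the walk, going upward from the leaf, where it is an equality. At a node $(u,v)$ of height $t$ write $\gamma=8^{-(t-1)}$ and $\lambda=\lambda_{t,o_t}$. Note that $\Gamma_t/K_t=\gamma/4$ and $\lambda\ge1$.

If the walk goes to the first child, then (5), (6) and the induction hypothesis give

$$g_{(o_1,\dots,o_t)}(u,v)\ge\lambda\gamma\sigma(u)-3\Gamma_t\sigma(v)\ge\tfrac14\lambda\gamma\sigma(u)\ge\tfrac18\gamma\,(\sigma(u)+\sigma(v)).$$

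If it goes to the second child, they give

$$g_{(o_1,\dots,o_t)}(u,v)\ge\gamma\sigma(v)-3\Gamma_t\lambda\sigma(u)\ge\tfrac14\gamma\sigma(v)\ge\tfrac18\gamma\,(\sigma(u)+\sigma(v)).$$

This proves (7).

*Selection.* For any fixed labelling, a uniformly random word passes with probability

$$\prod_{t=1}^h\Big(1-\frac1{(t+1)^2}\Big)=\frac{h+2}{2h+2}>\frac12 .$$

Choose $R$ words independently. By Hoeffding's inequality [8], the probability that fewer than $R/4$ of them pass is at most $\exp(-R/8)\le\exp(-9N/4)<9^{-N}$.

The number of labellings is $\prod_{t=1}^h(t+1)^{2N/2^t}$. This is at most $9^N$, because concavity of the logarithm gives

$$\sum_{t\ge1}2^{-t}\ln(t+1)\le\ln\sum_{t\ge1}2^{-t}(t+1)=\ln3.$$

Hence there is a choice of $R$ words such that, for every labelling, at least $R/4$ of them pass. By (7), their functions satisfy (b). ∎

*Proof of Theorem 3.* Adding zero columns or inequalities $0\le0$ changes neither $w$ nor $s$. It therefore suffices to use at most $m$ rows and at most $n$ columns.

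If $k\le17$, apply Theorem 2 with size $\min\{m,n\}$ and one exception. It gives $w\le1$ and $s\ge\frac12\min\{m,n\}\ge\frac1{34}\min\{m,nk\}$.

If $n<12$ or $m<3k$, take $\min\{m,k\}$ copies of $0\le-1$. Then $w=s=\min\{m,k\}\ge\frac1{12}\min\{m,nk\}$.

In the remaining case let $N$ be the largest power of two not exceeding $\min\{n/12,\ m/(3k)\}$. Apply the Proposition with $R=kN\ge18N$. Choose an integer $\Lambda$ such that $|g_i(p)-g_i(p')|\le\Lambda\|p-p'\|_1$ for all $i,p,p'$.

The variables are $p\in\mathbb R^N$ and $y\in\mathbb R^M$, so there are fewer than $12N\le n$ of them. The system consists of the interval inequalities

$$\sum_{j=1}^N[a_{ij}-\Lambda,\ a_{ij}]\,p_j+\sum_{r=1}^M[-c_{ir},\ c_{ir}]\,y_r\le0\qquad(i=1,\dots,R) \tag{8}$$

and the exact equations

$$\sigma(p)-1+\sum_{r=1}^M\tau^r(y-Fp)_r=0\qquad(\tau=1,\dots,M+\lceil R/4\rceil), \tag{9}$$

each written as two inequalities. The number of rows is at most $\frac32kN+22N+2\le3kN\le m$.

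Fix a realization. The $N$ test points $(e_j,Fe_j)$ satisfy (9). By (a), each inequality in (8) is violated by at most one of them. Hence some test point violates at most $R/N=k$ inequalities, and $w\le k$.

Now let $(p,y)$ be arbitrary. Suppose first that $\sigma(p)\ne1$ or $y\ne Fp$. Then the left-hand side of (9) is a nonzero polynomial in $\tau$ of degree at most $M$, so at least $R/4$ of the equations fail.

Otherwise $p^+\ne0$ and $y=Fp$. The maximum of the left-hand side of (8) over the data is then

$$g_i(p)+\Lambda\sigma(p^-)\ge g_i(p^+).$$

By (b), it is positive for at least $R/4$ indices $i$. In both cases at least $R/4$ inequalities are not satisfied strongly. Therefore

$$s\ge\frac{kN}4\ge\frac k8\min\Big\{\frac n{12},\frac m{3k}\Big\}\ge\frac1{96}\min\{m,nk\}.\qquad∎$$

We turn to computation. For fixed $k$ and rational data, $s\le k$ can be checked in polynomial time by solving (3) for each choice of at most $k$ deleted rows. For $k=0$ this also checks $w\le k$. For positive $k$ the situation is different.

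Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of systems of polynomial equations and inequalities over the reals. The class $\forall\mathbb R$ consists of their complements and contains co-NP. We use the following result of Abrahamsen, Adamaszek and Miltzow [1, Theorem 7]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

$$\xi_i=1,\qquad\xi_i+\xi_j=\xi_l,\qquad\xi_i\xi_j=1 \tag{10}$$

has a solution $\xi\in[\frac12,2]^r$.

**Theorem 4** *For each fixed $k\ge1$, deciding whether a system (1) with rational data has $w\le k$ is $\forall\mathbb R$-complete. Moreover, there is a system with rational data and $w=2$ all of whose rational realizations are solvable with one exception.*

*Proof.* We have $w>k$ if and only if there exist $A\in A^I$ and, for every set of at most $k$ rows, a vector $y\ge0$ vanishing on that set with $A^Ty=0$ and $\underline b^Ty<0$. For fixed $k$ this is an existential formula of polynomial length, so the problem belongs to $\forall\mathbb R$.

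Each added inequality $0\le-1$ increases $w$ by one, so it suffices to prove hardness for $k=1$. Take a system (10) with $q\ge1$ equations. We may assume that $i\ne j$ in each product, since $\xi_i^2=1$ is equivalent to $\xi_i=1$ on $[\frac12,2]$.

To the $c$-th equation we assign a polytope $Q_c$ of pairs $(y,z)\in\mathbb R^r\times\mathbb R^r$ with $y\ge0$.

- For a linear equation, $y$ is the indicator vector of the variables occurring in it. The vector $z$ vanishes at the other variables, has its remaining entries in $[\frac12,2]$, and satisfies the equation.
- For $\xi_i\xi_j=1$, the polytope is the segment $y=e_i+\tau e_j$, $z=\tau e_i+e_j$, $\tau\in[\frac12,2]$.

In both cases, $\xi\in[\frac12,2]^r$ satisfies the equation if and only if $Q_c$ contains a point with $z_i=\xi_iy_i$ for all $i$. Up to renaming coordinates and omitting zero coordinates, only finitely many polytopes occur. Thus the following interval system in the variables $u,x\in\mathbb R^r$, $v\in\mathbb R^q$ can be written down in polynomial time:

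$$v_c\le0\quad(c=1,\dots,q),\qquad\sigma(v)\ge1,\qquad\sigma(v)\ge1, \tag{11}$$

$$u_i+\xi_ix_i\le0,\qquad\xi_i\in[\tfrac12,2]\quad(i=1,\dots,r), \tag{12}$$

$$y^Tu+z^Tx+\sum_{c'\ne c}v_{c'}\ge1\qquad(c=1,\dots,q;\ (y,z)\text{ a vertex of }Q_c). \tag{13}$$

The repetition in (11) is intended. The only inexact coefficients are the $\xi_i$.

Fix $\xi$ and delete one inequality. The subsystem (11) stays unsolvable unless the deleted inequality is $v_c\le0$ for some $c$. In that case we may take $v_c$ arbitrarily large and the other entries of $v$ equal to zero, and no other choice of $v$ is better. So the remaining system is solvable if and only if (12) is solvable together with

$$y^Tu+z^Tx\ge1\qquad\text{for all vertices }(y,z)\text{ of }Q_c.$$

By the Farkas lemma, this system is unsolvable exactly when $Q_c$ contains a point with $z_i=\xi_iy_i$ for all $i$, that is, when $\xi$ satisfies the $c$-th equation.

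Consequently, the realization given by $\xi$ needs at least two exceptions if and only if $\xi$ solves (10). Hence $w\le1$ if and only if (10) has no solution.

For the last assertion use the equations $\xi_1+\xi_1=\xi_2$ and $\xi_1\xi_2=1$. Their only solution in $[\frac12,2]^2$ is $(1/\sqrt2,\sqrt2)$. Deleting both $v_1\le0$ and $v_2\le0$ makes every realization solvable, so $w=2$. ∎

## 3 Concluding remarks

1. The theorem of [11] is treated further in [5] and [7], where the property $w=0$ is called strong solvability. Ben-Tal and Nemirovski [3] proved a version for convex row-wise uncertainty under a boundedness assumption. These results allow no exceptions. For exact data, $w=s$ is the number of rows omitted by a maximum feasible subsystem; see Amaldi and Kann [2]. We know of no earlier comparison of $w$ and $s$ for interval data.

2. The closest idea that we know occurs in adversarial classification. A random choice among several classifiers can be better than each of them, because one perturbation need not defeat them all. Gnecco Heredia et al. [6] call this a matching pennies configuration, and Dbouk and Shanbhag [4] bound the gain by the number of classifiers used. Our test points form such a configuration. There the comparison is with a prescribed set of classifiers. In Theorem 3 it is with every vector of $\mathbb R^n$, and only interval perturbations are available.

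   Two other ingredients are classical. The piecewise affine map in Theorem 1 is the device from Kakutani's proof of his fixed point theorem [9]. The component argument in Theorem 2 comes from the theory of reducible nonnegative matrices [12].

3. By Theorem 2 of [11], a system with $w>0$ has an unsolvable realization in which each column has at most one entry strictly inside its interval. This form does not extend to $w>1$. In (11)–(13) take the equations $\xi_1=\dots=\xi_r=1$ with $r\ge2$, and replace all the $x_i$ by one variable $x$. After $v_c\le0$ is deleted, solvability reduces to that of $u_c+\xi_cx\le0$, $u_c+x\ge1$, which fails only for $\xi_c=1$. So the only realization needing two exceptions has $r$ interior entries in one column.

4. If each inequality is allowed to range independently over a polytope instead of a box, then $s\le(n+1)w$, and this is attained for all $n,w\ge1$.

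   For the bound, apply the Farkas lemma to the vertex inequalities and collect the multipliers row by row. This shows that any set of rows that cannot be satisfied strongly has an unsolvable realization. By Helly's theorem, a minimal such set has at most $n+1$ rows. A maximal family of disjoint minimal sets has at most $w$ members, and deleting their union proves the bound.

   For equality, identify $\mathbb R^n$ with $\{(p_0,\dots,p_n):\sigma(p)=1\}$. Take $B>n^{n+1}$ and $\lambda_{ij}=B^{2^{(n+1)i+j}}$. For $i=1,\dots,(n+1)k+n$, let row $i$ range over the convex combinations of
   $$2\lambda_{ij}p_j-\sum_l\lambda_{il}p_l\le0,\qquad -p_j\le0\qquad(j=0,\dots,n).$$
   Each such combination is violated by at most one of the $n+1$ unit vectors, so $w\le k$. If $p$ satisfies row $i$ strongly, then the two largest of the numbers $\lambda_{ij}p_j$ are positive and differ by a factor of at most $n$. Join their indices by an edge. Any $n+1$ strongly satisfied rows would produce a cycle, possibly of length two. Multiplying the ratios along it would give $n^{-n-1}\le B^E\le n^{n+1}$, where $E$ is a signed sum of distinct powers of two and hence a nonzero integer. This is impossible, so $s\ge(n+1)k$.

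   The cycle argument is the usual one for tropical hyperplanes in general position [10]. The recursion (5) imitates this example with only $O(N)$ absolute values.

5. We have not determined the best constant for intervals. By Theorems 1 and 2, the largest ratio $s/w$ over systems in $n$ variables with $w>0$ lies between $\lceil n/2\rceil$ and $n+1$. The intervals used for Theorem 3 have very different lengths, and we do not know whether that theorem holds for intervals of a common length, as Theorem 2 does.
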